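\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\Sp{\mathbb S^1}
\def\e{\varepsilon}
\def\F{\mathcal F}
\def\W{\mathcal W}
\def\sE{\mathsf E}
\def\sB{\mathsf B}
\def\sX{\mathsf X}
\def\cc{\mathfrak c}
\def\d{\,\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title[Vortices on Poisson point clouds]{Compactness and renormalized energy for vortices on planar Poisson point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
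We study the non-local Dirichlet energy of unit vector fields on a planar Poisson point cloud with spacing $\e$ and interaction range $s$, under a boundary condition of positive degree. We assume that $s\to0$ and that $s/\e$ stays above, and away from, the percolation threshold. On events of probability tending to one, we prove a compactness theorem and a $\Gamma$-expansion of the energy up to $o(1)$. The limit is the renormalized energy of Bethuel, Brezis and H\'elein, but the effective radius of a vortex core is $s+\e^2|\log s|/s$ instead of $s$. When $s/\e$ is bounded this produces a $\log\log$ term in the minimal energy. When $s\sim\beta\e(\log\e^{-2})^{1/2}$ with $\beta>0$, the core energy converges to the value of an explicit problem with an entropy constraint, which is strictly increasing in $\beta$.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with unit vector fields on a planar Poisson point cloud whose boundary values force the presence of vortices. For all interaction ranges above the percolation threshold we prove a compactness result (Theorem \ref{thm:cmp}) and an expansion of the energy with vanishing error (Theorems \ref{thm:gamma} and \ref{thm:beta}). Such expansions go back to Bethuel, Brezis and H\'elein \cite{BBH} for the Ginzburg--Landau functional (see also \cite{Je,Sa,AP}). They are known for the $XY$ model on the square lattice \cite{AC,ADGP}. The leading logarithmic term has been computed for periodic media in \cite{ABCDP} and for convolution-type energies in \cite{So}, and periodic pinning is studied in \cite{DS}. On random graphs, the $XY$ model has been considered from the point of view of Gibbs measures \cite{DG,DM}. We are not aware of an earlier expansion of the vortex energy on a Poisson point cloud.

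Let $\eta_\e$ be a Poisson point process of intensity $\e^{-2}$ in $\R^2$ and let $s=s_\e\to0$. The energy of $u:\eta_\e\to\mathbb C$ on $A\subset\R^2$ is
\begin{equation}\label{eq:F}
\F_\e(u;A):=\frac{\e^4}{s^4}\sum_{x\in\eta_\e\cap A}\ \sum_{y\in\eta_\e\cap B_s(x)}|u(y)-u(x)|^2 .
\end{equation}
This is the energy considered by Caroccia \cite{Ca}, with $p=d=2$. That paper distinguishes three regimes according to the value of
\begin{equation}\label{eq:beta}
\beta=\lim_{\e\to0}\frac{s_\e}{\e(\log\e^{-2})^{1/2}} .
\end{equation}
Long ranges ($\beta=+\infty$) are the setting of \cite{GTS}, where the cloud averages out. Ranges comparable with $\e$ (a case of $\beta=0$) lead to stochastic homogenization \cite{BP,BC,AV}. For $0<\beta<+\infty$, a compactness theorem for scalar functions is proved in \cite{Ca} by viewing the cloud as a domain with rare perforations. It is natural to ask whether these perforations are only an obstacle in the proofs, or whether the intermediate regime has a continuum limit of its own.

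We show that it has one, and that vortices detect it. Let $\sigma_\e$ be the homogenized coefficient of the cloud. For a boundary datum of degree $M\geq1$ we obtain, in the sense of $\Gamma$-convergence,
\begin{equation}\label{eq:exp}
\frac{\F_\e}{\sigma_\e}=2\pi M\log\frac1{r_\e}+M\gamma_\e+\W+o(1),\qquad r_\e:=s+\frac{\e^2}{s}\log\frac1s .
\end{equation}
Here $\W$ is the renormalized energy and $\gamma_\e$ is deterministic and bounded. Thus the disorder does not affect the limiting positions of the vortices, but it changes their cores. The order of the core radius $r_\e$ is smallest exactly in the intermediate regime. If $s/\e$ is constant, the minimal energy is
\[
2\pi\sigma M\Big(\log\frac1\e-\log\log\frac1\e\Big)+O(1),
\]
and the second term has no counterpart on a lattice. If $0<\beta\le+\infty$, the right-hand side of \eqref{eq:exp} becomes $2\pi M\log(1/s)+M\gamma(\beta)+\W+o(1)$. The number $\gamma(\beta)$ is the least core energy of a continuum vortex over all densities of points with relative entropy at most $\beta^{-2}$. It increases strictly with $\beta$, so that different values of $\beta$ give different limits. For $\beta=0$ we do not prove that $\gamma_\e$ converges.

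The formula for $r_\e$ has a simple explanation. A strip of length $r$ and width $2s$ is empty with probability $e^{-2rs/\e^2}$, and there are about $s^{-2}$ places for it. Hence every macroscopic region contains empty strips of length $r\approx\e^2|\log s|/s$. The phase of $u$ can jump across such a strip at no cost, so a vortex placed there pays nothing for the scales below $r$. If $\beta\in(0,+\infty)$, these strips are as long as they are wide, and all other density fluctuations of the same probability compete with them. The attraction of vortices to vacancies is familiar in physics \cite{KH}, as is the role of cracks of logarithmic length in random networks \cite{DLB}. The main difficulty is the lower bound. A vortex selects the most atypical place of the sample, so homogenization must hold around every point and at every scale above $r_\e$, with errors that are summable over the scales.

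The plan is as follows. Section \ref{sec:pre} contains the statements. In Section \ref{sec:geo} we study the stochastic geometry of the cloud and prove the required homogenization estimate (Proposition \ref{prop:cg}). As in \cite{Ca}, functions are extended by constants across clusters of bad boxes. Optimal rates of homogenization are proved in \cite{AV} for a fixed ratio $s/\e$. We need a rate that is uniform in this ratio, and we obtain one by a variance estimate in the tradition of \cite{Yu,GO}. In Section \ref{sec:cmp} we prove compactness, by applying the ball construction of Jerrard and Sandier \cite{Je,Sa} along a doubly exponential sequence of scales. In Section \ref{sec:gamma} we prove \eqref{eq:exp}. There, a sprinkling argument shows that the best core in the whole sample is almost matched in every small region. Section \ref{sec:beta} identifies the core energy for $\beta>0$.

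\section{Preliminaries and main results}\label{sec:pre}

\subsection{General notation}
We identify $\R^2$ with $\mathbb C$ and write $A^{+t}:=A+\overline B_t$. The symbol $|\cdot|$ also denotes area and cardinality. A \emph{field} is a function with values in $\Sp$. We fix a bounded, smooth, simply connected open set $D\subset\R^2$ and a smooth map $g:\R^2\setminus D\to\Sp$ of degree $M\ge1$ on $\partial D$.

\subsection{Poisson point process}
We refer to \cite{LP} for Poisson processes. Set
\[
k:=\frac{s^2}{\e^2},\qquad L:=\frac1s,\qquad n:=1+\frac{\log L}{k},\qquad \Lambda:=\frac Ln=\frac1{r_\e}.
\]
The rescaled cloud $\omega:=L\eta_\e$ has intensity $k$. We join $x,y\in\omega$ by an edge, and write $x\sim y$, if $|x-y|\le1$. Let $k_c$ be the critical intensity for percolation of this graph. Our standing assumption is
\begin{equation}\label{eq:ass}
s_\e\to0,\qquad \liminf_{\e\to0}\frac{s_\e^2}{\e^2}>k_1>k_c .
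\end{equation}
The graph then has a unique infinite component. Constants $C,c>0$ may depend on $k_1$, $D$ and $g$, but not on $k$ or $L$.

We say that a statement about sequences holds \emph{with high probability} if there are events $G_\e$ with $\PP(G_\e)\to1$ such that it holds for every $\e_j\to0$ and every choice of realizations in $G_{\e_j}$. In particular it holds almost surely along any sequence with $\sum_j\PP(G_{\e_j}^c)<+\infty$.

\subsection{Dirichlet energy}
In the rescaled variables \eqref{eq:F} becomes
\[
E(f;A):=k^{-2}\sum_{x\in\omega\cap A}\sum_{y\sim x}|f(y)-f(x)|^2 .
\]
For a square $S$ and $\xi\in\R^2$ let
\[
\nu(S,\xi):=\min\{E(f;S): f(x)=\xi\cdot x\text{ on }(S^c)^{+1}\},\qquad
\sigma(k):=\lim_{|S|\to\infty}\frac{\EE\,\nu(S,e_1)}{|S|}.
\]
The limit exists by subadditivity (compare \cite{BC}). We shall see that $c\le\sigma(k)\le\pi/4$. We write $\sigma=\sigma_\e=\sigma(k)$ and $\sE:=E/\sigma$.

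A field $u:\eta_\e\to\Sp$ is \emph{admissible} if $u=g$ outside $D$. Its energy is $\F_\e(u):=\F_\e(u;D^{+s})$.

Let $\mathcal A_g$ be the set of maps $u:\R^2\to\Sp$, equal to $g$ outside $D$, for which there are distinct points $a_1,\dots,a_M\in D$ such that $u\in H^1_{\rm loc}(\R^2\setminus\{a_1,\dots,a_M\})$ and $u$ has degree one around each $a_i$. The \emph{renormalized energy} is
\[
\W(u):=\lim_{t\to0}\Big(\int_{D\setminus\bigcup_iB_t(a_i)}|\nabla u|^2\d x-2\pi M\log\frac1t\Big)\in\R\cup\{+\infty\}.
\]
The limit exists by monotonicity. We set $\W=+\infty$ outside $\mathcal A_g$.

\subsection{Main results}
The energy does not see the constant that a field takes on a finite component. We therefore interpolate from the infinite one.

\begin{definition}[Convergence]
Let $u_\e^*(x)$ be the value of $u_\e$ at the point of the infinite component nearest to $x$. We write $u_\e\to u$ if $u^*_\e\to u$ in $L^2(D)$. The limit $u$ is extended by $g$ outside $D$.
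\end{definition}

\begin{theorem}[Compactness]\label{thm:cmp}
Assume \eqref{eq:ass}. With high probability, all admissible fields satisfy $\F_\e(u_\e)/\sigma_\e\ge2\pi M\log(1/r_\e)-C$, and every sequence of admissible fields with
\begin{equation}\label{eq:bound}
\sup_\e\Big\{\frac{\F_\e(u_\e)}{\sigma_\e}-2\pi M\log\frac1{r_\e}\Big\}<+\infty
\end{equation}
has a subsequence converging to some $u\in\mathcal A_g$ with $\W(u)<+\infty$.
\end{theorem}

\begin{theorem}[$\Gamma$-expansion]\label{thm:gamma}
Assume \eqref{eq:ass}. There are deterministic numbers $\gamma_\e$, independent of $D$ and $g$, with $\limsup_\e|\gamma_\e|\le C(k_1)$, such that the functionals
\[
\mathcal G_\e(u):=\frac{\F_\e(u)}{\sigma_\e}-2\pi M\log\frac1{r_\e}-M\gamma_\e
\]
have the following properties with high probability.
\begin{itemize}
\item[a)] If $u_\e$ are admissible and $u_\e\to u$, then $\liminf_\e\mathcal G_\e(u_\e)\ge\W(u)$.
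\item[b)] If $\W(u)<+\infty$, there are admissible $u_\e\to u$ with $\mathcal G_\e(u_\e)\to\W(u)$.
\end{itemize}
\end{theorem}

\begin{remark}
It follows that $\min\mathcal G_\e\to\min\W$ in probability. With high probability, minimizers converge along subsequences to minimizers of $\W$. These are the canonical harmonic maps of \cite{BBH} with optimally placed singularities.
\end{remark}

To describe the core energy, call $(m,v)$ a \emph{core} if $m\in L^1_{\rm loc}(\R^2)$ is nonnegative, $v:\R^2\to\Sp$ is measurable, and $m=1$, $v=x/|x|$ outside a compact set. Define
\begin{gather*}
\mathcal N(m,v;A):=\int_A\int_{B_1(x)}m(x)m(y)|v(y)-v(x)|^2\d y\d x,\\
H(m):=\int_{\R^2}h(m)\d x,\qquad h(t):=t\log t-t+1,\\
\gamma(\beta):=\inf\Big\{\lim_{t\to\infty}\Big(\frac4\pi\mathcal N(m,v;B_t)-2\pi\log t\Big):\ (m,v)\text{ is a core},\ H(m)\le\beta^{-2}\Big\}.
\end{gather*}
The limit, which we call the \emph{value} of the core, exists because the inner integral in $\mathcal N$ equals $\frac\pi4|x|^{-2}+O(|x|^{-3})$ for large $x$. For $\beta=+\infty$ the constraint means $m\equiv1$.

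\begin{theorem}[Intermediate and long ranges]\label{thm:beta}
Suppose that $s_\e\to0$ and that \eqref{eq:beta} holds with $0<\beta\le+\infty$. Then $\sigma_\e\to\pi/4$, and a), b) of Theorem \ref{thm:gamma} hold with high probability for
\[
\frac{\F_\e(u)}{\sigma_\e}-2\pi M\log\frac1{s_\e}-M\gamma(\beta).
\]
The function $\gamma$ is strictly increasing on $(0,+\infty]$, and $\gamma(\beta)+2\pi\log(1+\beta^{-2})$ is bounded.
\end{theorem}

\section{Stochastic geometry of the point cloud}\label{sec:geo}

From now on we work with $\omega$, and $k\ge k_1$.

\subsection{Good blocks and extension}
We tile the plane by \emph{blocks} $Q_z=bz+[0,b)^2$, which we identify with their indices $z\in\Z^2$. Two blocks are adjacent if their closures meet. Let $Q_z^*$ be the union of $Q_z$ and its eight neighbors, and let $N_z:=|\omega\cap Q_z^*|$.

\begin{lemma}\label{lem:blocks}
There are $b\in[4,C]$ and a notion of \emph{good} block, depending only on $\omega\cap Q_z^*$ and invariant under the symmetries of the grid, with the following properties.
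\begin{itemize}
\item[a)] Any $j$ given blocks are all bad with probability at most $e^{-\kappa j}$, where $\kappa\ge\max\{100,ck\}$.
\item[b)] If $z$ is good, then $N_z\le Ck$ and the graph induced on $Q_z^*$ has a component $K_z$, of diameter at least $b/2$, which meets $Q_z$. It contains every point of $\omega\cap Q_z$ whose component in $\omega$ has diameter at least $b/2$. Moreover $|K_z\cap K_{z'}|\ge ck$ if $z'$ is good and equal or adjacent to $z$.
\item[c)] If $z$ is good and $f_z$ is the mean of $f$ on $K_z$, then $k^{-1}\sum_{x\in K_z}|f(x)-f_z|^2\le CE(f;Q_z^*)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k_2$ be a large constant. For $k\ge k_2$ take $b=4$, tile $Q_z^*$ by squares of side $1/4$, and call $z$ good if each of them contains between $k/32$ and $k/8$ points. Take $K_z=\omega\cap Q_z^*$. Any two points in touching squares are joined by an edge, which gives b) and c). Chernoff's bound gives a).

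For $k_1\le k\le k_2$ call $z$ good if $N_z\le18kb^2$, each block of $Q_z^*$ contains a connected subgraph of diameter at least $b/2$, and the graph induced on $Q_z^*$ has only one component $K_z$ of diameter at least $b/2$. Then b) and c) hold, since $K_z$ is connected and has boundedly many points. By \cite{PP}, for each $k>k_c$, with probability tending to one a large square contains a crossing component and no other component whose diameter exceeds a fixed fraction of the side. So $z$ is good with probability tending to one as $b\to\infty$. This probability is continuous in $k$, and by compactness finitely many values of $b$ suffice for a).
\end{proof}

A \emph{cluster} is a connected component of the set of bad blocks. At most $e^{4j}$ connected sets of $j$ blocks contain a given block. For numbers $a_U\ge0$, expanding the product and using a) gives
\begin{equation}\label{eq:peierls}
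\EE\prod_{U\text{ cluster}}(1+a_U)\le\exp\Big(\sum_{U\text{ connected}}a_Ue^{-\kappa|U|}\Big).
\end{equation}
The \emph{hull} of a cluster $U$ is the complement of the infinite component of $\Z^2\setminus U$. Almost surely all clusters are finite and each block lies in finitely many hulls. Two hulls are either nested, or disjoint and not adjacent. Let $\partial U$ be the set of blocks outside the hull and adjacent to it. This set has at most $8|U|$ blocks, all good, and it is connected \cite{Ti}. Let $z(U)$ be its first block in lexicographic order.

Fix $\mu\in[0,+\infty]$ and call a cluster \emph{filled} if $|U|\le\mu$. Unless stated otherwise, $\mu=+\infty$. A good block is \emph{free} if it lies in no hull of a filled cluster. For $f:\omega\to\mathbb C$ define
\[
\hat f:=f_z\ \text{ on a free block }Q_z,\qquad \hat f:=f_{z(U)}\ \text{ on a maximal hull of a filled cluster }U.
\]
In the second case all blocks of $\partial U$ are free. If $\mu=+\infty$, then $\hat f$ is defined everywhere, and its distributional gradient $D\hat f$ is carried by the sides of free blocks. Let $|\nabla\hat f(z)|$ be the largest jump of $\hat f$ between $z$ and an adjacent block. Let $\varsigma(z)$ be the largest size of a cluster adjacent to $z$, or $1$ if there is none.

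A component of $\omega$ is \emph{dust} if it contains no $K_z$ with $z$ free. For $\mu=+\infty$ the free blocks form an infinite connected set, so the dust consists of the finite components. We call $f$ \emph{tidy} if, on each dust component meeting the blocks under consideration, it is constant and equal to the value of $\hat f$ at one point of that component in those blocks. For a field we use instead a unit vector nearest to that value. Making $f$ tidy does not change $\hat f$ and does not increase the energy of any set.

Finally, for $\lambda\ge C$, a block $z$ is \emph{$\lambda$-regular} if $N_z\le k\lambda$ and every block of $Q_z^*$ is free or lies in a maximal hull of a filled cluster with at most $\lambda$ blocks. The second possibility is allowed only if $k\le\lambda$.

\begin{lemma}[An extension Lemma]\label{lem:ext}
If $X$ is a set of free blocks on which $\varsigma\le\lambda$, then
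\begin{equation}\label{eq:ext}
\sum_{z\in X}\varsigma(z)^{-2}|\nabla\hat f(z)|^2\le CE(f;X^{+C\lambda}).
\end{equation}
For any $\mu$, if $z$ is $\lambda$-regular and $f$ is tidy, then
\begin{equation}\label{eq:lp}
|\nabla\hat f(z)|^2+k^{-1}\sum_{x\in\omega\cap Q_z}|f(x)-\hat f(x)|^2\le\lambda^CE(f;Q_z^{+C\lambda}).
\end{equation}
\end{lemma}

\begin{proof}
Lemma \ref{lem:blocks} gives $|f_z-f_{z'}|^2\le CE(f;Q_z^*\cup Q_{z'}^*)$ for adjacent good blocks. For a field it also gives
\begin{equation}\label{eq:mod}
1-|f_z|^2\le CE(f;Q_z^*).
\end{equation}
Since $\partial U$ is connected, $|f_z-f_{z(U)}|^2\le C|U|\sum_{z'\in\partial U}E(f;Q_{z'}^*)$ for $z\in\partial U$. Divide by $|U|^2$ and sum over $z\in\partial U$ and over $U$. This proves \eqref{eq:ext}, and the same estimates bound the first term of \eqref{eq:lp}.

For the second term let $x\in\omega\cap Q_z$. If the component of $x$ has diameter less than $b/2$, or lies in the maximal hull containing $z$, it is dust, and we use tidiness and \eqref{eq:mod}. In the other cases, if $z$ is free, then $x\in K_z$ and c) applies. If $z$ lies in the maximal hull of $U$, a shortest path from $x$ to a block $z'\in\partial U$ has at most $C\lambda^2$ edges and ends in $K_{z'}$. Summing along this path gives the bound, because in this case $k\le\lambda$.
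\end{proof}

\begin{lemma}\label{lem:reg}
Let $\lambda=\log^2T$ and consider a square or a torus of side at most $CT$. Outside an event whose probability decays faster than any power of $T$, all its blocks are $\lambda$-regular, and the average of $\varsigma^4+(N_z/k)^4$ over each square of side at least $\lambda^6$ is at most $C$.
\end{lemma}

\begin{proof}
Regularity, and the bound $\varsigma\le\lambda$, fail with probability at most $CT^2e^{-c\lambda}$. The variables $\min\{\varsigma,\lambda\}^4$ and $\min\{N_z/k,\lambda\}^4$ have bounded means and range of dependence $C\lambda$. Apply Hoeffding's inequality on sublattices of spacing $C\lambda$.
\end{proof}

\subsection{A rate of homogenization uniform in the intensity}
Let $T$ be a large power of two, $\lambda=\log^2T$, and let $S$ be a \emph{$T$-square}, that is, a square of $T\times T$ blocks. Put $S':=S^{+\sqrt T}$. For a small $\alpha>0$, call $S$ \emph{accurate} if, with $\mu=\lambda$, all blocks meeting $S'$ are $\lambda$-regular and
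\begin{equation}\label{eq:N}
(\sigma/|S|)^{1/2}\,|D\hat f(S)|\le E(f;S)^{1/2}+T^{-\alpha}E(f;S')^{1/2}\qquad\text{for all }f .
\end{equation}
It suffices to check this for real $f$. The event depends only on $\omega\cap S^{+T}$. On an accurate square \eqref{eq:N} also holds for $\mu=+\infty$: near $S$, either the two extensions agree or the second one is constant. Define also
\[
X_S:=\max_{|\xi|=1}\Big(\frac{\nu(S,\xi)}{\sigma|S|}-1\Big)_+,\qquad Y_S:=1+T^{-2}\sum_{z\in S}(N_z/k)^2 .
\]

\begin{proposition}\label{prop:hom}
We have $c\le\sigma(k)\le\pi/4$, and $\sigma(k)\to\pi/4$ as $k\to\infty$. There is $\alpha\in(0,1/4)$, depending only on $k_1$, such that
\[
\PP(S\text{ is not accurate})\le CT^{-\alpha}e^{-k/T^6},\qquad \EE X_S\le CT^{-\alpha}.
\]
\end{proposition}

\begin{proof}
Identify opposite sides of $S$ to obtain a torus $\mathbb T$, and let $\mathcal R$ be the event of Lemma \ref{lem:reg} for it. For $|\xi|=1$ let $u$ minimize $E(u;\mathbb T)$ among functions on the periodic cloud for which $\phi=u-\xi\cdot x$ is periodic. On $\mathcal R$ we take $u$ tidy and linear in $\xi$. Let $\mathcal E$ be the bilinear form of $E(\cdot\,;\mathbb T)$. On $\mathcal R$ we have $E(u;\mathbb T)\le CT^2$. Also $|S|=|D\hat u(\mathbb T)|\le CTE(u;\mathbb T)^{1/2}$ by \eqref{eq:ext}. The affine function has mean energy $\frac\pi4|S|$. Hence
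\[
\sigma_T:=|S|^{-1}\EE[E(u;\mathbb T)1_{\mathcal R}]\in[c,\pi/4],
\]
and by symmetry $\sigma_T$ does not depend on $\xi$.

\smallskip
\textbf{Step 1: the energy is spread out.} Work on $\mathcal R$, and let $\sqrt T\le t\le T/8$. Consider concentric discs with any center. Put $A'=B_{4t}\setminus B_t$, and let $A$ be the set of blocks within distance one of $B_{3t}\setminus B_{2t}$. Compare $u$ with $\bar c+\zeta(u-\bar c)$, where $\zeta$ goes from $0$ on $B_{2t}$ to $1$ outside $B_{3t}$, and $\bar c$ is the mean of $\hat u$ on $A$. With \eqref{eq:lp} we get
\[
E(u;B_t)\le CE(u;A')+Ct^{-2}\sum_{z\in A}(N_z/k)^2|\hat u(z)-\bar c|^2 .
\]
By H\"older's inequality, the Sobolev inequality on $A$ and \eqref{eq:ext}, the last sum is at most
\[
Ct\|\hat u-\bar c\|_{\ell^4}^2\le Ct\|\nabla\hat u\|^2_{\ell^{4/3}}\le Ct\|\varsigma\|_{\ell^4}^2E(u;A')\le Ct^2E(u;A').
\]
Thus $E(u;B_t)\le(1-c)E(u;B_{4t})$. Iterating, we find a small $a_0>0$ such that
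\begin{equation}\label{eq:spread}
E(u;B_{\sqrt T}(x))\le CT^{2-20a_0}\qquad\text{for all }x.
\end{equation}

\textbf{Step 2: variance estimate.} Tile $\mathbb T$ by $T_1$-squares $P$, with $T_1\approx T^{1-3a_0}$, and denote means by subscripts. Let $F_\omega(u)$ be a component of one of the quantities
\[
J_P:=\frac1{k^2|P|}\sum_{x\in\omega\cap P}\sum_{y\sim x}(u(y)-u(x))(y-x),\qquad
I_P:=\frac{(\hat u-\xi\cdot x)_P-(\hat u-\xi\cdot x)_{\mathbb T}}T .
\]
The Euler--Lagrange equation gives $E(u;\mathbb T)=\sum_P|P|\,\xi\cdot J_P$. By invariance under translations and symmetries, $\EE[J_P1_{\mathcal R}]=\sigma_T\xi$ and $\EE[I_P1_{\mathcal R}]=0$.

On $\mathcal R$, the linear part of $F_\omega$ is bounded on periodic functions by $\lambda^CT_1^{-1}E(\cdot\,;\mathbb T)^{1/2}$. It therefore equals $\mathcal E(\cdot,w)$ for a tidy periodic $w$ with $E(w;\mathbb T)\le\lambda^CT_1^{-2}$.

Resample the block $Q_z$, obtaining a cloud $\omega'$ and a minimizer $u'$, and suppose that $\omega,\omega'\in\mathcal R$. Extend $u'$ by $\hat u'$ outside $\omega'$, and $w$ by $\hat w$ outside $\omega$. The two Euler--Lagrange equations give
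\[
F_\omega(u)-F_\omega(u')=\mathcal E_\omega(u-u',w)=\mathcal E_{\omega'}(u',w)-\mathcal E_\omega(u',w).
\]
Only edges with an endpoint in $Q_z$ contribute to the last difference. Likewise $F_\omega(u')-F_{\omega'}(u')$ involves only $Q_z^{+C\lambda}$. By \eqref{eq:lp} for both clouds and \eqref{eq:spread} for $u'$,
\[
|F_\omega(u)-F_{\omega'}(u')|^2\le\lambda^CT^{2-20a_0}\big(E(w;Q_z^{+C\lambda})+T_1^{-4}\big).
\]
The sum over $z$ of the right-hand side is at most $\lambda^CT^{-8a_0}$. Since $|F_\omega(u)|\le T^C$ on $\mathcal R$, the Efron--Stein inequality yields $\operatorname{Var}(F_\omega(u)1_{\mathcal R})\le\lambda^CT^{-8a_0}$. Hence, with probability at least $1-CT^{-a_0}$, for all unit $\xi$,
\begin{equation}\label{eq:weak}
\sum_P\frac{|P|}{|S|}\big(|J_P-\sigma_T\xi|^2+I_P^2\big)\le T^{-4a_0}.
\end{equation}
In particular $E(u;\mathbb T)\le(\sigma_T+T^{-2a_0})|S|$.

\smallskip
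\textbf{Step 3: upper and lower bounds.} Assume \eqref{eq:weak}, $\mathcal R$, and the event of Lemma \ref{lem:reg} for the planar cloud near $S$. Let $0\le\zeta\le1$ be a cutoff in $S$ which vanishes within distance $T^{1-a_0}$ of $\partial S$ and equals one beyond twice this distance, with $|\nabla^j\zeta|\le CT^{-j(1-a_0)}$ for $j=1,2$.

After adding a constant to $\phi$, the bounds \eqref{eq:weak}, \eqref{eq:lp} and Poincar\'e's inequality on each $P$ give $k^{-1}\sum_{\omega\cap S}\phi^2\le\lambda^CT^{4-4a_0}$. The increment of $f^\xi:=\xi\cdot x+\zeta\phi$ along an edge is
\[
\zeta(y)(u(y)-u(x))+(1-\zeta(y))\,\xi\cdot(y-x)+\phi(x)(\zeta(y)-\zeta(x)).
\]
Therefore
\begin{equation}\label{eq:D}
E(f^\xi;S)\le(\sigma_T+T^{-a_0/3})|S| .
\end{equation}

Next let $f$ be tidy, with $(\hat f)_S=0$ and $E(f;S')=1$. Testing the equation for $u$ with $\zeta f$ gives
\[
\Big|k^{-2}\sum_x\sum_{y\sim x}(u(y)-u(x))\,f(x)\,(\zeta(y)-\zeta(x))\Big|\le E(u;\mathbb T)^{1/2}E(f;S)^{1/2}.
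\]
By \eqref{eq:lp}, $\|\hat f\|_{L^2(S)}\le\lambda^CT$, and $k^{-1}\sum_P\sum_{\omega\cap P}|f-(\hat f)_P|^2\le\lambda^CT_1^2$. So, for $x\in P$, we may replace $f(x)(\zeta(y)-\zeta(x))$ by $(\hat f\nabla\zeta)_P\cdot(y-x)$, with a total error of at most $\lambda^CT^{1-a_0}$. The sum becomes $\sum_P|P|(\hat f\nabla\zeta)_P\cdot J_P$. By \eqref{eq:weak} this equals $\sigma_T\,\xi\cdot\int\hat f\nabla\zeta$ up to the same error. Finally $|\int\hat f\nabla\zeta+D\hat f(S)|\le\lambda^CT^{1-a_0/2}$ by \eqref{eq:lp}. Optimizing over $\xi$, we obtain \eqref{eq:N} with $\sigma_T$ in place of $\sigma$ and $a_0/3$ in place of $\alpha$.

\smallskip
\textbf{Step 4: convergence of $\sigma_T$.} If $f=\xi\cdot x$ within distance $C\lambda$ of $\partial S$, then $D\hat f(S)=\xi|S|+O(\lambda T)$. With positive probability, Step 3 applies both to a $2T$-square and to its four quarters. Patch the functions \eqref{eq:D} of the quarters and apply the lower bound on the large square. This gives $\sigma_{2T}\le\sigma_T+CT^{-a_0/3}$. Applying the four lower bounds to the function \eqref{eq:D} of the large square, and using convexity, gives the reverse inequality. So $\sigma_T$ converges at rate $T^{-a_0/3}$.

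The limit is at least $\sigma$ by \eqref{eq:D}, since $\nu(S,\xi)\le C|S|Y_S$ and $\EE Y_S^2\le C$. It is at most $\sigma$, by the lower bound applied to the minimizer for $\nu$ on the concentric square with margin $\sqrt T$. For $\alpha<a_0/3$ this proves the bound on $\EE X_S$, and the bound on the probability when $k\le T^6$.

\smallskip
\textbf{Step 5: $k>T^6$.} Tile $S^{+T}$ by squares of side $1/T$. With probability at least $1-CT^4e^{-ck/T^4}$, each contains $kT^{-2}$ points up to a relative error $1/T$. Then all blocks near $S$ are good. Let $\bar f$ be the step function given by the means of $f$ on these small squares. By Jensen's inequality,
\[
E(f;S)\ge\frac{1-C/T}{|S|}\int_{|y|\le1-C/T}\Big|\int_S\big(\bar f(x+y)-\bar f(x)\big)\d x\Big|^2\d y .
\]
The inner integral is $y\cdot D\hat f(S)$, up to the integrals of $|\bar f-\hat f|$ and $|D\hat f|$ over the blocks touching $\partial S$. These are at most $C(TE(f;S'))^{1/2}$. Since $\int_{B_1}y_1^2\d y=\pi/4\ge\sigma$, we obtain \eqref{eq:N}, even with $\pi/4$ in place of $\sigma$. Applying it to $f^\xi$ gives $\pi/4\le\sigma+CT^{-\alpha}$, so $\sigma(k)\to\pi/4$.
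\end{proof}

\subsection{Coarse graining at every point}
Fix a disc $\mathbb D=B_{CL}$ containing $LD^{+1}$. Fix a smooth probability density $\rho$ supported in $B_1$, and let $\rho_t=t^{-2}\rho(\cdot/t)$. For a field $u$ and a power of two $R$, set $u_R:=\rho_{nR}*\hat u$.

\begin{proposition}\label{prop:cg}
Given $p\ge2$, there is $R_0$ such that, with probability tending to one, the following holds for all fields $u$ and all $R_0\le R\le\Lambda$. If $A\subset\mathbb D$ has diameter at most $nR^p$, and $x\in\mathbb D$, then
\begin{gather}
\int_A|\nabla u_R|^2\le(1+R^{-c})\,\sE(u;A^{+3nR})+R^{-c},\label{eq:cg1}\\
1-|u_R(x)|+|u_R(x)-u_{2R}(x)|\le C\,\sE(u;B_{3nR}(x))^{1/2}+C/R.\label{eq:cg2}
\end{gather}
\end{proposition}

\begin{proof}
Put $t=nR$ and $\Sigma:=\{z:\varsigma(z)>t^{1/8}\}$, and let $T\approx R^{1/10}$ be a power of two. We claim that for fixed $x$ and $R$, with probability at least $1-CL^{-10}$:
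\begin{itemize}
\item[(i)] each cluster whose hull contains $x$ has at most $Cn$ blocks;
\item[(ii)] at most $Cn$ blocks of $\Sigma$ lie in $B_{5t^p}(x)$;
\item[(iii)] the sum of $\varsigma^4$ over the blocks of $B_{4t}(x)\setminus\Sigma$ is at most $Ct^2$;
\item[(iv)] the $T$-squares of the grid that are not accurate cover at most a fraction $CT^{-\alpha}$ of $B_{4t}(x)$.
\end{itemize}
Note that $\kappa n\ge c\log L$, which gives (i). For (ii), consider the clusters with more than $t^{1/8}$ blocks near that disc. By \eqref{eq:peierls}, they satisfy $\EE\exp(\frac\kappa2\sum|U|)\le\exp(Ct^{2p}e^{-t^{1/8}})\le C$.

For (iii), consider the clusters with at most $t^{1/8}$ blocks near $B_{4t}(x)$, and let $\delta=\kappa/(2\sqrt t)$. Since $\delta|U|^5\le\kappa|U|/2$, \eqref{eq:peierls} gives $\EE\exp(\delta\sum|U|^5)\le\exp(C\delta t^2)$. Thus (iii) fails with probability at most $e^{-\delta t^2}\le e^{-\kappa nR_0/2}$.

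For (iv), the events have finite range of dependence on the grid of $T$-squares. By Proposition \ref{prop:hom} and Chernoff's bound with parameter $1+k/T^6$, (iv) fails with probability at most $C\exp(-ckT^{-6}\cdot T^{-\alpha}t^2T^{-2})\le Ce^{-cknR_0}$. This proves the claim. By a union bound we may assume (i)--(iv) for all $R$ and all centers of blocks in $B_{CL}$.

Now let $x\in\mathbb D$, $e(x):=E(u;B_{3t}(x))$, and let $\Sigma(x)$ be the number of blocks of $\Sigma$ in $B_{3t}(x)$. On $\Sigma$ we use $|\nabla\hat u|\le2$. Elsewhere we use \eqref{eq:ext}, H\"older's inequality and (iii). For every union of blocks $X\subset B_{5t/2}(x)$ this gives
\begin{equation}\label{eq:bv}
|D\hat u|(X)\le C|X|^{1/4}t^{1/2}e(x)^{1/2}+C\Sigma(x).
\end{equation}
By the Poincar\'e inequality in $BV$, the mean oscillation of $\hat u$ on $B_{2t}(x)$ is at most $Ce(x)^{1/2}+C/R$. Also $1-|\hat u|\le Ce(x)$ on this disc, by (i) and \eqref{eq:mod}. This proves \eqref{eq:cg2}.

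In $\nabla u_R(x)=\int\rho_t(x-y)\d D\hat u(y)$, replace the kernel by its minimum on each $T$-square. The error is at most $CTt^{-3}|D\hat u|(B_{2t}(x))$. Use \eqref{eq:N} and the Cauchy--Schwarz inequality on the accurate squares. Use \eqref{eq:bv} for the error term and, together with (iv), for the other squares. We find
\[
|\nabla u_R(x)|\le\big(\rho_t*\sE(u;\cdot)\big)(x)^{1/2}+CT^{-\alpha/4}t^{-1}e(x)^{1/2}+Ct^{-2}\Sigma(x).
\]
Taking norms in $L^2(A)$ and using (ii),
\[
\|\nabla u_R\|_{L^2(A)}\le(1+CT^{-\alpha/4})\,\sE(u;A^{+3t})^{1/2}+Cn/t .
\]
This implies \eqref{eq:cg1}.
\end{proof}

We also need to pass from smooth maps to fields.

\begin{lemma}\label{lem:rec}
\begin{itemize}
\item[a)] Let $Q=[-2^jb,2^jb)^2\subset B_{\ell/2}$. There are a random variable $Z\ge0$ with $\EE Z\le C2^{-cj}$ and a field $u$, equal to $x/|x|$ on $Q^{+1}$ and outside $B_\ell$, such that
\[
\sE(u;B_{\ell+1}\setminus Q)\le\int_{B_\ell\setminus Q}|x|^{-2}\d x+Z .
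\]
The variable $Z$ depends only on $\omega\cap(Q^c)^{+b}$.
\item[b)] The following holds with high probability. Let $V\subset\mathbb D$ be $LD$ or a disc, minus boundedly many discs $B_{t_i}(x_i)$, and suppose that $\operatorname{dist}(\partial V,\{x_i\})$ grows faster than any power of $\log L$. Let $v$ be an $\Sp$-valued map with $|\nabla^jv|\le C\operatorname{dist}(\cdot,\{x_i\})^{-j}$ on $V^{+2}$ for $j=1$ and on $V$ for $j=2$. Then there is a field $u=v+o(1)$, equal to $v$ within distance one of $V^c$, with
\[
\sE(u;V^{+1})\le\int_V|\nabla v|^2+o(1).
\]
Its energy in each dyadic annulus around $x_i$ is bounded.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v=e^{i\psi}$ near a $T$-square $S$, with $|\nabla^j\psi|\le Ct^{-j}$ and $t\ge T$. Let $\xi$ be the gradient of $\psi$ at the center of $S$, and let $\xi\cdot x+\phi$ be a minimizer for $\nu(S,\xi)$. By truncation we may assume $|\phi|\le CT/t$. The exponential is $1$-Lipschitz, so $u=e^{i(\psi+\phi)}$ satisfies
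\begin{equation}\label{eq:cell}
\sE(u;S)\le\int_S|\nabla v|^2+C|S|t^{-2}\big(X_S+Y_ST/t\big).
\end{equation}

For a), use squares with $T\approx2^{i/2}$ in the $i$-th dyadic square shell, $i\ge j$. Keep $u=x/|x|$ on the squares not contained in $B_\ell$. By Proposition \ref{prop:hom} the expected error in the $i$-th shell is at most $C2^{-ci}$.

For b), let $\lambda=\log^2L$ and take $T\approx\lambda^C$ so large that $\EE X_S\le1/(2\lambda)$. Group the $T$-squares into squares of side about $\lambda^4T$. By Lemma \ref{lem:reg} and Hoeffding's inequality, with probability tending to one the average of $X_S$ in every group is at most $1/\lambda$, and $Y_S\le C$. Apply \eqref{eq:cell} in the groups lying in $V$ at distance more than one from $\partial V$, and keep $u=v$ elsewhere. The total error is at most $C\lambda^{-1}\log L+\lambda^C/\operatorname{dist}(\partial V,\{x_i\})$.
\end{proof}

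\section{Proof of Compactness Theorem \ref{thm:cmp}}\label{sec:cmp}

Let $a:=1/(200M)$. We work on the events of Lemma \ref{lem:reg}, with $T=L$, and of Proposition \ref{prop:cg}, with $p=3/a$. In this section radii, diameters and distances are measured in units of $n$. Accordingly we write
\[
\sB(x,r):=B_{nr}(x),\qquad \sX(x,r):=\sE(u;\sB(x,r))-2\pi\log r .
\]
Let $R(r)$ be the largest power of two not exceeding $r^a$.

A point $x$ is \emph{$R$-clean} if $\sE(u;\sB(x,3R))\le1/R$. It is then $R'$-clean for all $R'\le R$. By \eqref{eq:cg2}, $|u_R|\ge1-CR^{-1/2}$ at such points, and we set $v_R:=u_R/|u_R|$ there. After enlarging $R_0$, \eqref{eq:cg2} shows that on an $R$-clean closed curve all the maps $v_{R'}$, $R_0\le R'\le R$, have the same degree. We call it the degree of the curve. By \eqref{eq:cg1}, every $R$-clean set $A$ of diameter at most $R^{3/a}$ satisfies
\begin{equation}\label{eq:v}
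\int_A|\nabla v_R|^2\le(1+R^{-c})\,\sE(u;A^{+3nR})+R^{-c}.
\end{equation}

We recall the ball construction (\cite{Je,Sa}, see \cite[Chapter 4]{SS}). A finite family of disjoint closed discs evolves in time $\tau$. Each disc dilates about its center at rate $e^\tau$. Discs that touch are merged into one that contains them and whose radius is the sum of their radii. The total radius is thus proportional to $e^\tau$. An $\Sp$-valued map has Dirichlet integral at least
\begin{equation}\label{eq:ball}
2\pi\int\sum_Bd_B^2\d\tau
\end{equation}
on the circles swept out, where $d_B$ are its degrees on the discs present at time $\tau$.

\begin{lemma}\label{lem:ball}
Let $1\le M'\le M$, let $r$ be large and $R=R(r^{1/2})$. Let $V\subset\mathbb D$ have diameter at most $Cr$, and assume $\sE(u;V^{+3nR})\le2\pi(M'+\frac1{100})\log r$. Suppose that, for a set of levels of measure at least $cr$, the level sets of a $1$-Lipschitz function are $R$-clean Jordan curves of degree $M'$, contained in $V$ together with their interiors.

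Then inside one of these curves the points that are not $R$-clean are covered by disjoint closed discs, each containing such a point, with total radius at most $r^{1/16}$. Exactly $M'$ of the discs have degree one and the others have degree zero. The centers of the former are at mutual distance at least $r^{3/4}$.
\end{lemma}

\begin{proof}
By Vitali's lemma, at most $CR\log r$ discs of radius $7R$ cover the points of $V$ that are not $R$-clean. Their total radius is at most $r^{2a}$. Merge them, and let them grow until the total radius is $cr/4$. One of the curves avoids the final discs. We keep only the discs inside it. At every time their degrees add up to $M'$.

Consider the time at which the total radius is $r^{1/16}$. If $\sum|d_B|\ge M'+1$ at this time, the same holds at all earlier times. Then \eqref{eq:ball} is at least
\[
2\pi\big(M'(1-2a)+\tfrac1{16}-2a\big)\log r-C\ge2\pi\big(M'+\tfrac4{100}\big)\log r-C,
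\]
which contradicts \eqref{eq:v}. So all degrees are nonnegative at this time, and hence later.

Suppose that one of these degrees is at least two, or that two discs of positive degree are within distance $r^{3/4}$. When the total radius is $r^{7/8}/2$, every disc has radius much larger than $r^{3/4}$. So from total radius $r^{7/8}$ on, some disc has degree at least two and $\sum d_B^2\ge M'+2$. This again contradicts \eqref{eq:v}.
\end{proof}

\begin{definition}
The pair $(x,r)$ is a \emph{vortex} of $u$ if $\sB(x,r)\subset\mathbb D$ and the circles $\partial\sB(x,t)$ are $R(r)$-clean and have degree one for all $t\in[r^{1/4},r]$ outside a set of measure at most $r^{1/5}$.
\end{definition}

For a vortex with $r$ large, applying \eqref{eq:v} to these circles gives
\begin{equation}\label{eq:ann}
\sX(x,t)\le\sX(x,r)+r^{-c}\qquad\text{for }r^{1/4}\le t\le r .
\end{equation}
The next lemma follows a vortex down to the scale $n$, losing only a bounded amount in total.

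\begin{lemma}\label{lem:desc}
Let $(x,r)$ be a vortex with $r$ large.
\begin{itemize}
\item[a)] If $\sX(x,r)\le\frac{2\pi}{100}\log r$, there is a vortex $(x',r^{1/2})$ with $x'\in\sB(x,2r^{1/4})$ and $\sX(x',r^{1/2})\le\sX(x,r)+r^{-c}$.
\item[b)] $\sX(x,r)\ge-C$.
\item[c)] If $\sX(x,r)\le K$ and $r\ge r_*\ge C(K)$, there is a vortex $(x',r')$ with $r_*\le r'\le r_*^2$, $x'\in\sB(x,3r^{1/4})$ and $\sX(x',r')\le\sX(x,r)+r_*^{-c}$.
\end{itemize}
\end{lemma}

\begin{proof}
a) Apply Lemma \ref{lem:ball} with $M'=1$ to the clean circles of degree one with radii in $[r/4,r/2]$. Let $x'$ be the center of the only disc of nonzero degree. Some circle of degree one around $x$, with radius in $[r^{1/4},2r^{1/4}]$, avoids all the discs. Hence $x'\in\sB(x,2r^{1/4})$.

A circle around $x'$ with radius in $[r^{1/8},r^{1/2}]$ that avoids the discs is $R(r^{1/2})$-clean and has degree one. The remaining radii have measure at most $2r^{1/16}\le r^{1/10}$. So $(x',r^{1/2})$ is a vortex. The inequality follows from \eqref{eq:ann} with $t=r^{1/2}+2r^{1/4}$.

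b), c) Iterate a). Along the radii $r,r^{1/2},r^{1/4},\dots$ the sum of the errors is at most twice the last one. This gives c). For b), continue until either the hypothesis of a) fails, in which case $\sX\ge0$, or the radius is below a constant, in which case $\sX\ge-C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cmp}]
Let $u=u_\e$, rescaled to $\omega$, satisfy \eqref{eq:bound} with bound $K$. Fix a small $\tau>0$. By Lemma \ref{lem:reg}, the collar $LD^{+3\tau}\setminus(LD)^{+1}$ has bounded energy. Its points at distance more than $4R$ from $LD$ are $R$-clean for $R=R(\Lambda^{1/2})$, and there $u_R=g(\cdot/L)+o(1)$. Apply Lemma \ref{lem:ball} with $r=\Lambda$ and $M'=M$ to the curves $L\partial D^{+t}$, $\tau\le t\le2\tau$. Let $x_1,\dots,x_M$ be the centers of the discs of degree one. Then $\operatorname{dist}(x_i/L,D)\to0$. As in the previous proof, the pairs $(x_i,\Lambda^{1/2})$ are vortices, and their discs are disjoint. Put $\sX_i:=\sX(x_i,\Lambda^{1/2})$. By Lemma \ref{lem:desc}, $\sX_i\ge-C$.

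Fix $t\le\tau/4$, and let the $M$ discs $\sB(x_i,2\Lambda^{1/2})$ grow until their total radius is $t\Lambda$. Except for a set of times of measure $O(\Lambda^{1/16-1/2})$, their boundaries avoid the discs of Lemma \ref{lem:ball}. The degree of each is then the number of points $x_i$ that it encloses. By \eqref{eq:ball} and \eqref{eq:v},
\[
\sE\Big(u;\bigcup_i\sB(x_i,3t\Lambda)\Big)\ge2\pi M\log(t\Lambda)+\sum_i\sX_i-C .
\]
This proves the lower bound of the theorem, for which it suffices to consider $K=0$. It also shows that $\sX_i\le C(K)$, and that the energy in $LD^{+2\tau}\setminus\bigcup_i\sB(x_i,3t\Lambda)$ is at most $2\pi M\log(1/t)+C(K)$.

Pass to a subsequence along which $x_i/L\to a_i\in\overline D$. By \eqref{eq:cg1}, along a further subsequence the maps $u_R(L\,\cdot)$ converge, weakly in $H^1_{\rm loc}$ away from the $a_i$ and strongly in $L^2(D^{+\tau})$, to a map $u_0$. It is $\Sp$-valued, equals $g$ outside $D$, and
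\[
\int_{D^{+\tau}\setminus\bigcup_iB_t(a_i)}|\nabla u_0|^2\le2\pi M\log\frac1t+C(K)\qquad\text{for all small }t.
\]
Let $d_y$ be the degree of $u_0$ around $y\in\{a_1,\dots,a_M\}$, so that $\sum d_y=M$. An interior point contributes at least $2\pi d_y^2\log(1/t)-C$ to the left-hand side. A boundary point contributes at least $(4\pi-o(1))d_y^2\log(1/t)$, because $u_0=g$ on asymptotically half of each small circle. Hence
\[
\sum_{y\in D}d_y^2+2\sum_{y\in\partial D}d_y^2\le M=\sum_yd_y .
\]
Since there are at most $M$ points, they are distinct, lie in $D$ and have degree one. So $u_0\in\mathcal A_g$ and $\W(u_0)<+\infty$.

We now check that $u_\e\to u_0$. Let $\lambda=\log^2L$. By \eqref{eq:lp}, $|D\hat u|(LD^{+\tau})\le\lambda^CL$, so $\|\hat u-u_R\|_{L^1(LD)}=o(L^2)$. The Voronoi cells $V_x$ of the infinite component that meet $LD$ have Euclidean diameter at most $C\lambda$. With probability tending to one they satisfy $\sum|V_x|^2\le\lambda^CL^2/k$. This is clear if $k\le\lambda$. If $k>\lambda$ they are the cells of $\omega$ itself, and we use Markov's inequality. Then \eqref{eq:lp} and the Cauchy--Schwarz inequality give $\|u^*-\hat u\|_{L^1(LD)}\le\lambda^CL=o(L^2)$. All the functions are bounded, so the convergence holds in $L^2$.
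\end{proof}

The proof gives one more piece of information. Since the $a_i$ are distinct, for small $t$ the annuli $\sB(x_i,t\Lambda)\setminus\sB(x_i,\Lambda^{1/2})$ are disjoint. By \eqref{eq:v}, each has energy at least $2\pi\log(t\Lambda^{1/2})-o(1)$. On compact subsets of $D\setminus\bigcup_i\overline B_t(a_i)$ use \eqref{eq:cg1} and lower semicontinuity. Letting $t\to0$, we obtain along the subsequence
\begin{equation}\label{eq:liminf}
\liminf_\e\Big(\frac{\F_\e(u_\e)}{\sigma_\e}-2\pi M\log\Lambda-\sum_{i=1}^M\sX_i\Big)\ge\W(u_0).
\end{equation}

\section{Proof of Theorem \ref{thm:gamma}}\label{sec:gamma}

We return to Euclidean lengths, but keep the notation $\sB$ and $\sX$. Set
\[
\theta:=\log\log L,\qquad \ell:=e^{\theta^2},\qquad \ell':=\ell+\sqrt\ell,\qquad q:=\sqrt\theta .
\]
Thus $\ell=L^{o(1)}$ grows faster than any power of $\log L$. The core energy at $x$ is
\[
\cc(x,t):=\min\Big\{\sE(u;B_{t+1}(x)):\ |u|=1,\ u(y)=\frac{y-x}{|y-x|}\text{ for }|y-x|\ge t\Big\}-2\pi\log\frac tn .
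\]
We define $\gamma_\e$ as a low quantile of it:
\begin{equation}\label{eq:quant}
\gamma_\e:=\inf\{t:\PP(\cc(0,\ell)\le t)\ge p_\e\},\qquad p_\e:=e^{-q/2}(\ell/L)^2 .
\end{equation}

\begin{lemma}\label{lem:crack}
For small $\e$ we have $\gamma_\e\le C(k_1)$.
\end{lemma}

\begin{proof}
Let $t=\log L/(8k)$, and suppose first that $t\ge1$. The unit neighborhood of the segment $[-t,0]$ is empty with probability at least $e^{-6kt}=L^{-3/4}$. Condition on this event. The map $\exp(i\min\{1,|x|/t\}\arg x)$, with $\arg x\in(-\pi,\pi]$, jumps only across the segment, and no edge crosses it. So its increments along edges are at most $C/t$. Its expected energy in a square $Q\supset B_{t+2b}$ of side comparable with $t$ is therefore bounded. Outside $Q$ use Lemma \ref{lem:rec} a). Since $t$ is comparable with $n$, Markov's inequality gives $\PP(\cc(0,\ell)\le C)\ge\frac12L^{-3/4}\ge p_\e$. If $t<1$, then $n\le9$, and we use $x/|x|$ in a square of bounded side, without conditioning.
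\end{proof}

\subsection{Cutting out a core}

\begin{lemma}\label{lem:cut}
Let $(x,r)$ be a vortex of a tidy field $u$, with $\sX(x,r)\le K$ and $r\ge C(K)$. Let $Cn\le\lambda\le r^{1/2}$. Suppose that the blocks within distance $2nR(r)$ of $\partial\sB(x,t)$ are $\lambda$-regular for all $t\in[r^{1/2},r]$ outside a set on which $\int\d t/t\le1$. Then there are $t\in[r^{1/2},r/2]$ and $\varphi\in H^1(\R/2\pi\Z)$ such that, with $\vartheta=\arg(y-x)$,
\begin{equation}\label{eq:cut}
\int_0^{2\pi}|\varphi'|^2\le\frac{C(K)}{\log r},\qquad
\frac1k\sum_{y\in\omega\cap(\partial\sB(x,t))^{+2}}\big|u(y)-e^{i(\vartheta+\varphi(\vartheta))}\big|^2\le\lambda^Cr^{-1/3},
\end{equation}
and the blocks near $\partial\sB(x,t)$ are $\lambda$-regular.
\end{lemma}

\begin{proof}
Let $R=R(r)$. By Lemma \ref{lem:desc} a) and b), $\sE(u;\sB(x,\frac32r^{1/2}))\ge\pi\log r-C$. By \eqref{eq:v}, the integral of $|\nabla v_R|^2$ over the clean circles of degree one with $t\in[2r^{1/2},r/2]$ is then at most $\pi\log r+C(K)$. On such a circle write $v_R=e^{i(\vartheta+\varphi_t(\vartheta))}$. Since $\int(1+\varphi_t')^2=2\pi+\int|\varphi_t'|^2$, we obtain $\iint|\varphi_t'|^2\d\vartheta\d t/t\le C(K)$.

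Let $e(t)$ be the energy of $u$ within distance $C\lambda R$ of $\partial\sB(x,t)$. Its mean over the same interval, with respect to $\d t/t$, is at most $C\lambda Rr^{-1/2}$. So we can choose $t$, outside the exceptional set, such that the first inequality in \eqref{eq:cut} holds for $\varphi=\varphi_t$ and $e(t)\le C\lambda Rr^{-1/2}$.

Let $y\in\omega\cap Q_z$ be within distance two of the circle, and let $y'$ be its radial projection onto it. Since $|u(y)|=1$,
\[
|u(y)-v_R(y')|\le2|u(y)-u_R(y')|\le2|u(y)-\hat u(y)|+2O_z,
\]
where $O_z$ is the oscillation of $\hat u$ on $Q_z^{+3nR/2}$. Summing \eqref{eq:lp} along a line of blocks gives $O_z^2\le\lambda^CR\,E(u;Q_z^{+C\lambda R})$. Hence the second quantity in \eqref{eq:cut} is at most $\lambda^CR^2e(t)\le\lambda^Cr^{3a-1/2}$.
\end{proof}

\begin{lemma}\label{lem:glue}
The following holds with high probability. If $(x,r)$ is a vortex with $\ell^{1/4}\le r\le\ell^{1/2}$ and $\sX(x,r)$ bounded, if $x\in LD$, and if $|x_0-x|=o(\ell)$, then $\cc(x_0,\ell)\le\sX(x,r)+o(1)$.
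\end{lemma}

\begin{proof}
Make $u$ tidy, which preserves the vortex, and apply Lemma \ref{lem:cut} with $\lambda=\log^2L$. After rotating $u$, we may assume that $\varphi$ has mean zero. Replace $\varphi$ by its piecewise affine interpolation on arcs of $\partial\sB(x,t)$ of length about $\lambda^6$. The first bound in \eqref{eq:cut} persists. So does the second, since the interpolation error contributes at most $\lambda^C/t$.

Let $\zeta$ be a radial cutoff, equal to one on $\sB(x,\frac32t)$ and to zero outside $\sB(x,2t)$. By Lemma \ref{lem:reg}, each square of side $\lambda^6$ contains at most $Ck^2\lambda^{12}$ edges. So the energy of $\zeta\varphi(\vartheta)$ outside $\sB(x,t)$ is at most $C\int|\varphi'|^2=o(1)$.

Let $V=B_\ell(x_0)\setminus\sB(x,t)$. Interpolate the phases of $(y-x)/|y-x|$ and $(y-x_0)/|y-x_0|$ in $B_{\ell/2}(x)\setminus B_{\ell/4}(x)$. This gives a smooth map $v$ with $\int_V|\nabla v|^2\le2\pi\log(\ell/nt)+o(1)$. Let $u'$ be the field associated with $v$ by Lemma \ref{lem:rec} b).

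As a competitor for $\cc(x_0,\ell)$, take $u$ in $\sB(x,t)$ and $u'e^{i\zeta\varphi}$ outside. By \eqref{eq:cut}, the edges crossing the circle have energy $o(1)$. The factor $e^{i\zeta\varphi}$ changes the energy by $o(1)$, because $u'$ has bounded energy on the support of $\zeta$ in $V$. Hence $\cc(x_0,\ell)\le\sX(x,t)+o(1)$, and \eqref{eq:ann} concludes the proof.
\end{proof}

\subsection{Almost optimal cores occur everywhere}
A core with energy below $\gamma_\e$ is too rare to be expected in the sample. We now show that a vanishing tolerance makes such cores abundant.

\begin{proposition}\label{prop:spr}
For small $\e$ we have $\PP\big(\cc(0,\ell')\le\gamma_\e+\theta^{-1/4}\big)\ge e^q(\ell/L)^2$.
\end{proposition}

\begin{proof}
\textbf{Step 1: lowering the intensity.} Keep the constants $k,n,\sigma$ in the definition of $\cc$ fixed. Then $\mathcal B:=\{\cc(0,\ell)\le\gamma_\e\}$ is a decreasing event, because deleting points only removes terms from the energy. Let $\Pi(y)$ be its probability at intensity $y$. Wu's inequality \cite{Wu} states that a positive functional $F$ of the process, with $F_x=F(\omega\cup\{x\})$, satisfies
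\[
\EE[F\log F]-\EE F\log\EE F\le y\int\EE\big[F_x\log(F_x/F)-F_x+F\big]\d x .
\]
Apply it to $1_{\mathcal B}+\delta$ and let $\delta\to0$. With the Margulis--Russo formula \cite[Chapter 19]{LP} this gives $\Pi\log(1/\Pi)\le-y\Pi'$. Thus $y^{-1}\log(1/\Pi(y))$ is nondecreasing. With $\tau:=q/\log L$, and since $\log(1/p_\e)=(2-o(1))\log L$,
\begin{equation}\label{eq:gain}
\Pi((1-\tau)k)\ge p_\e^{1-\tau}\ge2e^q(\ell/L)^2 .
\end{equation}
Write $\omega=\omega^-\cup\omega^+$, with independent clouds of intensities $(1-\tau)k$ and $\tau k$, and condition on $\omega^-\in\mathcal B$. It suffices to show that, with conditional probability tending to one, the points of $\omega^+$ can be inserted at a cost of at most $\theta^{-1/4}$.

\smallskip
\textbf{Step 2: geometry under the conditioning.} Let $\lambda=\log^2\ell=\theta^4$. The bounds on $N_z$ in Lemma \ref{lem:reg}, for the cloud $\omega$ in $B_{2\ell}$, define a decreasing event. By the Harris inequality \cite[Theorem 20.4]{LP}, they hold with conditional probability tending to one.

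Use the blocks of $\omega^-$, with $\mu=\lambda$ if $(1-\tau)k\le\lambda$ and $\mu=0$ otherwise. In both cases $\kappa(\mu+1)\ge c\log^2\ell$. By \eqref{eq:peierls}, the unfilled clusters meeting $B_{2\ell}$ satisfy $\EE\exp(\frac\kappa2\sum|U|)\le2$. So they contain at most $Cn$ blocks, outside an event of unconditional probability $L^{-10}$, which is negligible by \eqref{eq:gain}. Let $\Sigma$ consist of these blocks and two layers of blocks around them. Then $|\Sigma|\le Cn$. The blocks of $B_{\ell'}\setminus\Sigma$ and their neighbors are $\lambda$-regular.

Let $u$ be a minimizer for $\cc(0,\ell)$ on $\omega^-$, extended by $x/|x|$. By Lemma \ref{lem:crack}, its energy in $B_{\ell'+1}$ is at most $C\theta^2$. Make it tidy on the regular blocks in $B_{\ell+\sqrt\ell/2}$. This affects only components of diameter at most $C\lambda$.

\smallskip
\textbf{Step 3: inserting points away from $\Sigma$.} To the points of $\omega^+$ outside $B':=B_{\ell+\sqrt\ell/4}$ give the value $x/|x|$. To the points of $\omega^+$ in $B'\setminus\Sigma$ give a unit vector nearest to $\hat u(x)$. The edges with an endpoint in $B_{\ell'+1}\setminus B'$ have increments at most $C\lambda/\ell$, so their energy is at most $\lambda^C\ell^{-1/2}$. The same bound holds for the cost of the extension by $x/|x|$ in Step 2. By \eqref{eq:lp} and \eqref{eq:mod}, the other new edges have expected energy at most $\tau\lambda^C\theta^2=o(\theta^{-1})$.

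\smallskip
\textbf{Step 4: inserting points in $\Sigma\cap B'$.} If $k\ge\theta^5$, give these points arbitrary values. The expected number of new edges is at most $C\tau k\cdot n\cdot k\lambda$. Their expected energy is at most $C\tau n\lambda\le Cq/\theta$.

If $k<\theta^5$, a new point may bridge a crack, and we have to modify $u$ around it. In this case $\log n\ge\theta/2$, and the number of new points is Poisson with mean at most $C\tau kn\le Cq$. Let $t=n^{1/10}$, and denote by $u$ the field obtained in Step 3. The set of $y$ with $E(u;B_{3t}(y))>n^{-1/2}$ has area at most $Ct^2n^{1/2}\theta^2$. Hence, with probability tending to one, no new point lies in this set. Likewise no two new points are within distance $8t$, since the expected number of such pairs is at most $C(\tau k)^2nt^2$.

Let $y$ be a new point. On each component of the graph induced on $B_{2t}(y)$, the oscillation of $u$ is at most $Cktn^{-1/4}=o(1)$. So in this disc $u=e^{i\psi}$, where $|\psi|\le2\pi$ and the increments of $\psi$ along edges are at most twice those of $u$. Replace $u$ by $e^{i\zeta\psi}$, where $\zeta$ is the logarithmic cutoff equal to $0$ on $B_{\sqrt t}(y)$ and to $1$ outside $B_t(y)$. Then set $u(y)=1$, so that the edges at $y$ cost nothing. Since $\lambda^6\ll\sqrt t$, the bounds on $N_z$ give $E(\zeta;\R^2)\le C/\log t$. The modification therefore costs at most $Cn^{-1/2}+C/\log t\le C/\theta$.

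In both cases the expected total cost, on the events considered, is at most $Cq/\theta=C\theta^{-1/2}$. The resulting field equals $x/|x|$ outside $B_{\ell'}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gamma}]
We add two properties to the events used so far. First, $\cc(x_0,\ell)\ge\gamma_\e$ for all $x_0\in\mathbb D$ in the grid of spacing $e^{-q/8}\ell$. By \eqref{eq:quant} this fails with probability at most $Ce^{q/4}e^{-q/2}$. Second, each square of the grid of spacing $e^{-q/4}L$ that meets $\mathbb D$ contains a point $x$ with $\cc(x,\ell')\le\gamma_\e+\theta^{-1/4}$. Such a square contains $ce^{-q/2}(L/\ell)^2$ disjoint discs of radius $2\ell$. By independence and Proposition \ref{prop:spr}, the second property fails with probability at most $Ce^{q/2}\exp(-ce^{q/2})$.

\smallskip
\textbf{Upper bound.} Suppose first that $u\in\mathcal A_g$ is smooth on $\overline D\setminus\{a_i\}$ and equals $(x-a_i)/|x-a_i|$ near each $a_i$. Choose $x_i$ with $x_i/L\to a_i$ and $\cc(x_i,\ell')\le\gamma_\e+\theta^{-1/4}$. Compose $u$ with diffeomorphisms that tend to the identity in $C^2$, are the identity near $\partial D$, and translate a fixed neighborhood of $x_i/L$ onto one of $a_i$. Rescale by $L$. Use the minimizer for $\cc(x_i,\ell')$ in $B_{\ell'}(x_i)$, and Lemma \ref{lem:rec} b) in the rest of $LD$. We obtain admissible fields $u_\e\to u$ with $\limsup\mathcal G_\e(u_\e)\le\W(u)$.

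A general $u$ with $\W(u)<+\infty$ can be written as $u_1e^{i\psi}$, with $u_1$ as above and $\psi=0$ on $\partial D$. On small annuli centered at $a_i$ the integral of $|\nabla u|^2$ is that of $|\nabla u_1|^2+|\nabla\psi|^2$. It follows that $\psi\in H^1_0(D)$ and that $\W(u_1e^{i\psi})$ is continuous in $\psi\in H^1_0(D)$. Since $C_c^\infty(D\setminus\{a_i\})$ is dense in $H_0^1(D)$, a diagonal argument gives the upper bound for $u$.

Compare this bound with the lower bound of Theorem \ref{thm:cmp}, for the unit disc and $g=x/|x|$. We find $\liminf\gamma_\e\ge-C(k_1)$. Together with Lemma \ref{lem:crack}, this shows that $\gamma_\e$ is bounded.

\smallskip
\textbf{Lower bound.} Let $u_\e\to u$. We may assume that $\mathcal G_\e(u_\e)$ has a limit smaller than $+\infty$, so that \eqref{eq:bound} and \eqref{eq:liminf} hold. Apply Lemma \ref{lem:desc} c) to the vortex $(x_i,\Lambda^{1/2})$, with $r_*=\ell^{1/4}$. Then apply Lemma \ref{lem:glue}, with $x_0$ the nearest point of the first grid. This gives $\sX_i\ge\cc(x_0,\ell)-o(1)\ge\gamma_\e-o(1)$. Now \eqref{eq:liminf} yields a), and b) follows from a) and the upper bound.
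\end{proof}

\section{Proof of Theorem \ref{thm:beta}}\label{sec:beta}

Under the assumptions of the theorem, $k\to\infty$, $2k^{-1}\log L\to\beta^{-2}$ and $n\to1+\frac12\beta^{-2}$. By Proposition \ref{prop:hom}, $\sigma_\e\to\pi/4$. In view of Theorem \ref{thm:gamma}, we have to prove that
\begin{equation}\label{eq:goal}
\gamma_\e-2\pi\log n\to\gamma(\beta).
\end{equation}
Since the bound on $\gamma_\e$ depends only on $k_1$, this also shows that $\gamma(\beta)+2\pi\log(1+\beta^{-2})$ is bounded.

We extend $\mathcal N$ to maps with $|v|\le1$ by writing $2-2v(x)\cdot v(y)$ in place of $|v(y)-v(x)|^2$. On bounded sets the extended functional is continuous in $m\in L^1$, and weakly$^*$ continuous in $v\in L^\infty$. Maps of modulus one are weakly$^*$ dense in the unit ball of $L^\infty$. So allowing $|v|\le1$ in a core does not change $\gamma(\beta)$.

\begin{proof}[Proof of the upper bound in \eqref{eq:goal}]
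Let $(m,v)$ be a core with $H(m)\le\beta^{-2}$, and suppose first that $\beta<+\infty$. Replace $m$ by $(1-\delta)m+\delta$, and then by its means $m_P$ on the squares $P$ of a fine grid. Approximate $v$ by a piecewise continuous map of modulus one. The value of the core changes arbitrarily little, and by convexity of $h$ we now have $H(m)<\beta^{-2}$.

Condition on the event that each square with $m_P\ne1$ contains exactly $\lfloor km_P|P|\rfloor$ points. By Stirling's formula its probability is $\exp(-k(H(m)+o(1)))$, which exceeds $2p_\e=L^{-2+o(1)}$ for small $\e$. If $\beta=+\infty$, then $m\equiv1$ and no conditioning is needed.

Let $Q$ be a large fixed square as in Lemma \ref{lem:rec} a). By the law of large numbers, $\sE(v;Q)\to\frac4\pi\mathcal N(m,v;Q)$ in conditional probability. Outside $Q$ use the field of that lemma. With conditional probability at least $1/2$, $\cc(0,\ell)-2\pi\log n$ is then at most the value of the core plus $C2^{-cj}+o(1)$. By \eqref{eq:quant} the same bound holds for $\gamma_\e-2\pi\log n$. Let $\e\to0$, then $j\to\infty$, and optimize over the core.
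\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:goal}]
If $Z$ is a Poisson variable with mean $y$, Chernoff's bound reads $\PP(yh(Z/y)>t)\le2e^{-t}$. Hence $\EE\exp((1-\delta)yh(Z/y))\le2/\delta$ for $\delta\in(0,1)$. Fix $j$, and let $P$ range over the dyadic squares of side $2^{-j}$ in $[-j,j]^2$. By independence and a union bound over the $CL^2$ points $x\in\Z^2\cap\mathbb D$, with probability tending to one,
\begin{equation}\label{eq:ent}
\sum_P|P|\,h\Big(\frac{|\omega\cap(x+P)|}{k|P|}\Big)\le\beta^{-2}+\frac1j\qquad\text{for all such }x.
\end{equation}
By a diagonal argument we may assume that, for each $j$, this holds for all small $\e$. Consequently any translates of the measures $k^{-1}\sum_{y\in\omega}\delta_y$, by points of $\mathbb D$, are locally weakly precompact. Every limit has the form $m\d x$ with $H(m)\le\beta^{-2}$.

Take the unit disc for $D$, and $g=u=x/|x|$, so that $\W(u)=0$. By Theorem \ref{thm:gamma} b) and \eqref{eq:liminf}, along a subsequence of any given sequence there are fields with a vortex satisfying $\sX\le\gamma_\e+o(1)$. Fix a large $r_*$. By Lemma \ref{lem:desc} c), there are vortices $(x,r)$ with
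\[
r_*\le r\le r_*^2,\qquad \sX(x,r)\le\gamma_\e+r_*^{-c}+o(1).
\]
We may assume that the fields are tidy.

A bad block has a square of side $1/4$ nearby whose normalized density is not in $[1/2,2]$. So by \eqref{eq:ent}, $\sB(x,2r)$ meets at most $C(\beta)$ bad blocks. All hulls meeting $\mathbb D$ have diameter at most $Cn$, by (i) in the proof of Proposition \ref{prop:cg}. Lemma \ref{lem:cut} therefore applies with a constant $\lambda=\lambda(\beta)$. It provides $t$ and $\varphi$, and after a rotation $\varphi$ has mean zero.

Translate $x$ to the origin and pass to a subsequence such that $nt\to t_0$, $\varphi\to\varphi_0$ weakly in $H^1$, and
\[
k^{-1}\sum_{y\in\omega}\delta_y\rightharpoonup m\d x,\qquad k^{-1}\sum_{y\in\omega}u(y)\delta_y\rightharpoonup mw\d x,\qquad |w|\le1 .
\]
The limits are absolutely continuous, so $E(u;B_{nt})\to\mathcal N(m,w;B_{t_0})$. By \eqref{eq:ann},
\begin{equation}\label{eq:inner}
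\frac4\pi\mathcal N(m,w;B_{t_0})-2\pi\log t_0\le\liminf_\e(\gamma_\e-2\pi\log n)+Cr_*^{-c},
\end{equation}
if the original sequence was chosen to realize the lower limit.

Define a core by taking $(m,w)$ in $B_{t_0}$ and $(1,v)$ outside, where $v=e^{i(\vartheta+\zeta\varphi_0(\vartheta))}$ and the radial cutoff $\zeta$ equals one on $B_{3t_0/2}$ and vanishes outside $B_{2t_0}$. Its entropy is at most $\beta^{-2}$. Pairs of points on opposite sides of $\partial B_{t_0}$ contribute at most $C(\beta)r_*^{-1/3}$ to $\mathcal N$. This follows from \eqref{eq:cut}, since $m$ has bounded mass on each block near the circle. For pairs outside $B_{t_0}$ we use
\[
|v(x+y)-v(x)|^2\le\int_0^1|\nabla v(x+\tau y)y|^2\d\tau .
\]
Their contribution to $\frac4\pi\mathcal N$ in a large disc $B_{t'}$ is then at most $2\pi\log(t'/t_0)+C/t_0+C\int|\varphi_0'|^2$. Together with \eqref{eq:inner}, this shows that the value of the core is at most
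\[
\liminf_\e(\gamma_\e-2\pi\log n)+\frac{C(\beta)}{\log r_*}.
\]
Letting $r_*\to\infty$ completes the proof of \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of strict monotonicity]
Given $\beta\in(0,+\infty]$, choose $s_\e\to0$ satisfying \eqref{eq:beta}. The cores just constructed form a minimizing family for $\gamma(\beta)$ as $r_*\to\infty$. Apply Lemma \ref{lem:desc} c) once more to the vortex $(x,r)$, down to a large radius independent of $r_*$. By part b) of that lemma we find a disc inside $\sB(x,t/2)$, of radius at most $C(\beta)$, on which $\sE\ge1$. In the limit, each of these cores has a disc $B\subset B_{t_0/2}$ with $|B|\le C(\beta)$ and $\frac4\pi\mathcal N(m,w;B)\ge1$.

Multiply the density by $1-\delta$ on $B$, with $\delta\in(0,1)$. The value of the core decreases by at least $\delta$. By convexity, $h((1-\delta)m)\le(1-\delta)h(m)+\delta h(0)\le h(m)+\delta$, so the entropy increases by at most $\delta C(\beta)$. Given $\beta'<\beta$, choose $\delta$ with $\beta^{-2}+\delta C(\beta)\le(\beta')^{-2}$. Then $\gamma(\beta')\le\gamma(\beta)-\delta$.
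\end{proof}

\end{document}
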